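\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Multiobjective control with a prescribed final state]{Multiobjective optimal control with a prescribed final state and quotient indecomposable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayek and Yilmaz proved a Pontryagin principle for multiobjective problems in a Banach space, with finitely many terminal constraints and a vector field whose differential with respect to the state need not be continuous. We ask whether the whole final state can be prescribed under their assumptions, when moreover the control set is open, the differential with respect to the control is continuous and the linearized system satisfies the classical finite codimension condition. We show that the principle holds for all such problems if and only if the state space is not the sum of two closed subspaces of infinite codimension. Thus it holds in the dual of the Gowers--Maurey space, and it fails in every infinite-dimensional Hilbert space, even with an exactly controllable linearization and a bounded, strongly continuous Fr\'echet differential in the state. In any Banach space we prove the principle for an arbitrary convex target, provided that, at one point of the trajectory and for one interior control value, the differential with respect to the control is continuous and has a range of finite codimension.
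\end{abstract}

\maketitle
\noindent
{\bf Mathematics Subject Classification 2020}: 49K27, 90C29, 46B20, 47H10.

\section{Introduction}
This paper deals with continuous-time multiobjective optimal control problems in a Banach space $E$ which have infinitely many terminal constraints. The main example is a prescribed final state.

Hayek and Yilmaz \cite{HY}, building on Blot and Yilmaz \cite{BY,BY1}, obtained a Pontryagin principle for Pareto optimal solutions under light smoothness assumptions. With respect to the state, their vector field has a locally bounded G\^ateaux differential, and it is Fr\'echet differentiable along the optimal trajectory. The space $E$ is arbitrary, but there are only finitely many terminal constraints.

With infinitely many constraints the principle can fail for linear systems. The classical remedy is to assume that the reachable set of the linearized system, minus the target, has finite codimension; see Fattorini \cite{Fa} and Li and Yong \cite{LY}. Liu, L\"u and Zhang \cite{LLZ} relate this condition to exact controllability up to a finite-dimensional defect. Further results are due to Krastanov, Ribarska and Tsachev \cite{KRT} and to Liu, L\"u, Zhang and Zhang \cite{LLZZ}. To our knowledge, all these principles require information on the linearizations along neighboring trajectories, which usually comes from the norm continuity of the differential with respect to the state. The assumptions of \cite{HY} only provide a bound on these linearizations.

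It is therefore natural to ask whether the finite codimension condition is still sufficient under the assumptions of \cite{HY}. We answer this question for closed affine targets, open control sets and vector fields having a continuous differential with respect to the control. The condition is sufficient for all such problems in $E$ exactly when $E$ is quotient indecomposable (Theorem \ref{thC}). Infinite-dimensional Hilbert spaces do not have this property, but some infinite-dimensional reflexive spaces do.

Two results lead to this characterization. Theorem \ref{thA} is a Pontryagin principle for any Banach space and any convex target, when the finite codimension is attained at a single instant. Conditions on a single control differential occur in discrete time in Bachir and Blot \cite{BB}. Theorem \ref{thB} shows that two instants are not enough: between two phases of control which together reach all of $E$, a drift which is invisible in the linearized system can prevent the existence of multipliers.

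Our tools have the following origins. The use of Brouwer's theorem for data differentiable at one point goes back to Halkin \cite{Ha}, and we combine it with the iteration of Graves \cite{Gr}. The counterexample uses a Lipschitz map without approximate fixed points on the fan of triangles of Lin and Sternfeld \cite{LS}, and a smoothing on $c_0$ of the kind found in H\'ajek and Johanis \cite{HJ}. The link between quotient indecomposable spaces and semi-Fredholm operators is due to Weis \cite{W}.

Section 2 contains definitions and Section 3 presents the problem. The necessary conditions are stated in Section 4 and the results on the state space in Section 5. They are proved in Sections 6 and 7 respectively.

\section{Definitions and preliminary facts}
Banach spaces are real, and products carry the maximum norm. Codimension is meant in the algebraic sense. Recall that if the range of a bounded operator between Banach spaces has finite codimension, then it is closed. Recall also that the surjective operators form an open set.

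We use the notation of \cite{HY}. The set $NPC^0([0,T],U)$ consists of the piecewise continuous functions, with one-sided limits in $U$, which are right continuous on $[0,T[$ and left continuous at $T$. The set $PC^1([0,T],\Omega)$ consists of the continuous and piecewise continuously differentiable functions. For such a function, $\underline{d}x(t)$ is the right derivative if $t<T$ and the left derivative if $t=T$. The symbols $D_G$, $D_H$, $D_F$ stand for the G\^ateaux, Hadamard and Fr\'echet differentials, and a second index marks a partial differential. Hadamard differentiability means that the difference quotients converge uniformly on compact sets of directions. Unless stated otherwise, continuity of an operator-valued map refers to the operator norm.

We shall use two classical theorems.
\begin{itemize}
\item (Bartle--Graves \cite{BG}) A bounded surjective operator between Banach spaces has a continuous right inverse $\Gamma$, in general nonlinear, such that $\|\Gamma(y)\|\le K\|y\|$ for some constant $K\geq 1$.
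\item (Josefson--Nissenzweig \cite{J,Ni}) The dual of an infinite-dimensional Banach space contains a weak$^*$ null sequence of unit vectors.
\end{itemize}

\begin{definition}
A Banach space $E$ is quotient indecomposable when it cannot be written as $M_1+M_2$ with $M_1$, $M_2$ closed subspaces of infinite codimension.
\end{definition}

By passing to $E/(M_1\cap M_2)$, one sees that this holds exactly when no quotient of $E$ is the direct sum of two closed infinite-dimensional subspaces. Finite-dimensional spaces are quotient indecomposable.

Gowers and Maurey \cite{GM} constructed an infinite-dimensional reflexive space $X_{GM}$ in which no two closed infinite-dimensional subspaces form a topological direct sum. Its dual is quotient indecomposable. Indeed, if $X_{GM}^*=M_1+M_2$ with $M_1,M_2$ closed, the open mapping theorem gives $c>0$ such that $\|x_1\|\le c\|x_1+x_2\|$ for all $x_i\in M_i^\perp\subset X_{GM}$. Hence $M_1^\perp$ or $M_2^\perp$ is finite-dimensional.

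\section{The multiobjective optimal control problem}
Let $E$, $Y$ be Banach spaces, $\Omega\subset E$ an open set, $\xi_0\in\Omega$, $U\subset Y$, $C\subset E$ a convex set and $T>0$. Let $l\ge1$ and $m,q\ge0$ be integers. The data are
\[
f:[0,T]\times\Omega\times U\to E,\qquad f^0=(f^0_i):[0,T]\times\Omega\times U\to\R^l,
\]
\[
g^0=(g_i^0):\Omega\to\R^l,\qquad g=(g^\alpha):\Omega\to\R^m,\qquad h=(h^\beta):\Omega\to\R^q .
\]
With $J_i(x,u):=g_i^0(x(T))+\int_0^Tf_i^0(t,x(t),u(t))dt$, we consider
\[
({\mathcal B}_C)
\left\{
\begin{array}{cl}
{\rm Maximize} & (J_1(x,u),\dots,J_l(x,u)) \\
{\rm subject\ to} & x \in PC^1([0,T], \Omega),\ u \in NPC^0([0,T], U)\\
 & \underline{d}x(t) = f(t,x(t), u(t)) \text{ on } [0,T], \quad x(0) = \xi_0\\
 & g(x(T)) \geq 0,\quad h(x(T)) = 0,\quad x(T)\in C.
\end{array}\right.
\]
The Bolza problem of \cite{HY} corresponds to $C=E$, and a Mayer problem to $f^0=0$.

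\begin{definition}
An admissible process is Pareto optimal when no admissible process does at least as well for every criterion and strictly better for one. It is weakly Pareto optimal when no admissible process does strictly better for every criterion.
\end{definition}

Let $(x_0,u_0)$ be admissible. The first four conditions below are those of \cite{HY}. We call them the \emph{light assumptions}.
\vskip1mm
\noindent{\bf Conditions of smoothness with respect to the state.}
\begin{itemize}
\item[\bf(Av1)] $f$ is continuous, $D_{G,2}f$ exists everywhere, and $D_{F,2}f(t,x_0(t),\zeta)$ exists and depends continuously on $(t,\zeta)\in[0,T]\times U$.
\item[\bf(Av2)] $D_{G,2}f$ is bounded on the compact subsets of $[0,T]\times\Omega\times U$.
\item[\bf(Ai)] The two previous conditions also hold with $f^0$ in place of $f$.
\item[\bf(At)] $g^0$, $g$, $h$ are Hadamard differentiable at $x_0(T)$, and $h$ is continuous near $x_0(T)$.
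\end{itemize}
We write $Dg^0$, $Dg$, $Dh$ for the Hadamard differentials at $x_0(T)$.
\vskip1mm
\noindent{\bf Condition of smoothness with respect to the control.}
\begin{itemize}
\item[\bf(Au)] $U$ is open, and $D_{G,3}f$ exists and is continuous on $[0,T]\times\Omega\times U$.
\end{itemize}
Under (Au), set $B(t):=D_{G,3}f(t,x_0(t),u_0(t))$ and let $R(t,s)$ be the resolvent of the equation $\underline{d}y=D_{F,2}f(t,x_0(t),u_0(t))y$. Define
\[
\Lambda:L^1(0,T;Y)\to E,\qquad \Lambda v:=\int_0^TR(T,t)B(t)v(t)dt .
\]
The linearized system is exactly controllable when $\Lambda$ is onto.
\vskip1mm
\noindent{\bf Conditions of finite codimension.}
\begin{itemize}
\item[\bf(Fc)] $S:=C-x_0(T)$ is a closed subspace of $E$, and $\operatorname{Im}\Lambda+S$ has finite codimension.
\item[\bf(Fi)] There are $\hat t\in[0,T]$ and $\hat\zeta\in\operatorname{int}U$ such that $D_{G,3}f$ exists near $(\hat t,x_0(\hat t),\hat\zeta)$ and is continuous at this point, and such that the range of $D_{G,3}f(\hat t,x_0(\hat t),\hat\zeta)$ has finite codimension.
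\end{itemize}
Condition (Fc) is the classical one, written for the linearized system. Condition (Fi) is instantaneous. It does not presuppose (Au), and $\hat\zeta$ need not be a value of $u_0$.

\section{Necessary conditions of Pareto optimality}
The Hamiltonian is $H_B(t,\xi,\zeta,p,\theta):=\theta\cdot f^0(t,\xi,\zeta)+p\cdot f(t,\xi,\zeta)$.

\begin{definition}
The process $(x_0,u_0)$ has multipliers when there exist $\theta\in\R^l$, $\lambda\in\R^m$, $\mu\in\R^q$, $\nu\in E^*$ and $p\in PC^1([0,T],E^*)$ with the following properties.
\begin{itemize}
\item[(NN)] $(\theta,\lambda,\mu,\nu)\ne0$.
\item[(Si)] $\theta\ge0$, $\lambda\ge0$, and $\nu\cdot(\xi-x_0(T))\ge0$ for all $\xi\in C$.
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for all $\alpha$.
\item[(TC)] $p(T)=\theta\cdot Dg^0+\lambda\cdot Dg+\mu\cdot Dh+\nu$.
\item[(AE)] $\underline{d}p(t)=-D_{F,2}H_B(t,x_0(t),u_0(t),p(t),\theta)$ for all $t$.
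\item[(MP)] For all $t$, $u_0(t)$ maximizes $H_B(t,x_0(t),\cdot,p(t),\theta)$ on $U$.
\item[(CH)] $t\mapsto H_B(t,x_0(t),u_0(t),p(t),\theta)$ is continuous.
\end{itemize}
\end{definition}

In these terms, Theorem 4.9 of \cite{HY} says the following: if $C=E$ and $m,q\geq1$, then under the light assumptions a Pareto optimal solution has multipliers, with $\nu=0$.

\begin{theorem}[Pontryagin principle with a convex target]\label{thA}
Let $(x_0,u_0)$ be a weakly Pareto optimal solution of $({\mathcal B}_C)$. Under the light assumptions and (Fi), it has multipliers.
\end{theorem}

The set $C$ need not be closed or have finite codimension, and $f^0$ need not be differentiable with respect to the control.

\begin{remark}\rm
The qualification condition (Av3) of \cite{HY} asks for a surjective differential $D_{G,3}f$ at one point of the process, with no continuity. It cannot replace (Fi). Take $E=\Omega=U=\ell^2$, $\xi_0=0$, $C=\{0\}$, $m=q=0$, $l=1$, $g^0=0$ and
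\[
f(t,\xi,\zeta):=(2^{-n}\tanh(2^n\zeta_n))_{n\ge1},\qquad f^0(t,\xi,\zeta):=\sum_{n\ge1}2^{-n}\tanh(2^n\zeta_n).
\]
Then $D_{G,3}f(t,0,0)$ is the identity. The criterion vanishes on all admissible processes, so $(0,0)$ is optimal. But (MP) gives $p_n(t)=-\theta$ for all $n$, whence $\theta=0$, $p=0$ and $\nu=0$.
\end{remark}

\section{The role of the state space}
\begin{theorem}\label{thB}
Suppose that $E=M_1+M_2$, where $M_1$, $M_2$ are closed subspaces of infinite codimension and $M_1\cap M_2\ne\{0\}$. For every $l\geq 1$ there is a problem $({\mathcal B}_C)$ with $\Omega=E$, $U=Y=M_1\times M_2$, $\xi_0=0$, $C=\{0\}$, $m=q=0$ and $g^0=0$, which has the following properties.
\begin{itemize}
\item[(i)] $f^0$ is affine in the state and $f$ is affine in the control. The differential $D_{F,2}f$ exists everywhere and is bounded, and the map $(t,\xi,\zeta,y)\mapsto D_{F,2}f(t,\xi,\zeta)y$ is continuous.
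\item[(ii)] The process $(x_0,u_0)=(0,0)$ is the unique maximizer of each criterion.
\item[(iii)] The light assumptions and (Au) hold, and $\Lambda$ is onto. For each $t$, the range of $B(t)$ is $M_1$, $M_2$ or $\{0\}$.
\item[(iv)] $(x_0,u_0)$ has no multipliers.
\end{itemize}
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thC}
Let $E\ne\{0\}$ be a Banach space and let $l\ge1$. The following assertions are equivalent.
\begin{itemize}
\item[(a)] $E$ is quotient indecomposable.
\item[(b)] For every problem $({\mathcal B}_C)$ in $E$ with $l$ criteria, where $C$ is a proper closed affine subspace, every Pareto optimal solution which satisfies the light assumptions, (Au) and (Fc) has multipliers.
\item[(c)] The same holds under the further restrictions that $C$ is a point, $m=q=0$ and $\Lambda$ is onto.
\end{itemize}
\end{theorem}

A direct sum of two infinite-dimensional Banach spaces is not quotient indecomposable. With Section 2, this gives the next statement.

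\begin{corollary}
Assertion (b) is true in the infinite-dimensional reflexive space $X_{GM}^*$. Assertion (c) is false in every infinite-dimensional Hilbert space, in $c_0$, in $C^0([0,1],\R)$, and in $\ell^p$ and $L^p(0,1)$ for $1\le p\le\infty$.
\end{corollary}

\begin{remark}\rm
By Theorem \ref{thB}, the norm continuity of $D_{F,2}f$ in the classical principle cannot be weakened to strong continuity, even in a Hilbert space. The linearized system of our example depends on time. We do not decide whether an example with a time-independent linearization exists.
\end{remark}

\section{Proof of the necessary conditions}
To prove Theorem \ref{thA}, we run the system forward from $\xi_0$ and backward from a point of $C$. We then join the two arcs by one more needle variation, placed near $\hat t$.

\subsection{Preparations}
The processes constructed below end at $x_0(T)+\varepsilon c$, with $c$ in a fixed compact set and $\varepsilon$ small. By (At) they satisfy the inequality constraints which are inactive at $x_0(T)$. We give these constraints the multiplier $0$ and discard them, so that $g(x_0(T))=0$.

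For $X=(\sigma,\xi)\in\R^l\times\Omega$, put $F(t,X,\zeta):=(f^0(t,\xi,\zeta),f(t,\xi,\zeta))$. Set
\[
X_0(t):=\Big(\int_0^tf^0(s,x_0(s),u_0(s))ds,\ x_0(t)\Big),\qquad A(t):=D_{F,2}F(t,X_0(t),u_0(t)),
\]
and let ${\mathcal R}(t,s)$ be the resolvent associated with $A$. Since $F$ does not depend on $\sigma$, we have ${\mathcal R}(t,s)(\sigma,0)=(\sigma,0)$.

On a metric space, a function which is bounded on compact sets is bounded on a neighborhood of each compact set. This applies to $D_{G,2}f$ and $D_{G,2}f^0$, as observed in \cite{BY1}.

Let $\hat B:=D_{G,3}f(\hat t,x_0(\hat t),\hat\zeta)$, and let $P$ be a bounded projection of $E$ onto the range of $\hat B$. Its kernel is finite-dimensional. Let $\Gamma:PE\to Y$ and $K$ be given by the Bartle--Graves theorem for $\hat B$. By (Fi) we can choose $\tau\in]0,T[$ close to $\hat t$, and then $\rho,L>0$, so that the box
\[
W:=\{(t,\xi,\zeta):|t-\tau|\le\rho,\ \|\xi-x_0(\tau)\|\le\rho,\ \|\zeta-\hat\zeta\|\le\rho\}
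\]
lies in $[0,T]\times\Omega\times U$ and so that, on $W$,
\begin{equation}\label{box}
\begin{gathered}
\|D_{G,2}f\|\le L,\qquad \|D_{G,3}f\|\le L,\qquad \|PD_{G,3}f-\hat B\|\le\frac1{4K},\\
\|F-F(\tau,X_0(\tau),\hat\zeta)\|\le\frac12 .
\end{gathered}
\end{equation}
Finally, we set
\[
w(t,\zeta):={\mathcal R}(\tau,t)\big[F(t,X_0(t),\zeta)-F(t,X_0(t),u_0(t))\big].
\]

\begin{lemma}\label{needle}
Let $t_1,\dots,t_N\in]0,T[\setminus\{\tau\}$ be distinct, let $\zeta_1,\dots,\zeta_N\in U$, and let $Q\subset\R_+^N\times E$ be compact. For $(a,c)\in Q$ and small $\varepsilon>0$, let $u$ be equal to $\zeta_j$ on $[t_j,t_j+\varepsilon a_j[$ and to $u_0$ elsewhere.

For small $\varepsilon$, the equation $\underline{d}X=F(t,X,u)$ has a solution $X^-$ on $[0,\tau]$ with $X^-(0)=X_0(0)$, and a solution $X^+$ on $[\tau,T]$ with $X^+(T)=X_0(T)+\varepsilon(0,c)$. They depend continuously on $(a,c)$. Uniformly on $Q$, we have $\|X^\pm-X_0\|_\infty=O(\varepsilon)$ and
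\[
X^-(\tau)-X^+(\tau)=\varepsilon\Big(\sum_ja_jw(t_j,\zeta_j)-{\mathcal R}(\tau,T)(0,c)\Big)+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
All these controls take their values in one compact set $M\subset U$. By the mean value inequality, $F(t,\cdot,\zeta)$ is bounded and Lipschitz on a ball of fixed radius around $X_0(t)$, uniformly in $(t,\zeta)\in[0,T]\times M$. The function
\[
\Delta(t):=F(t,X_0(t),u(t))-F(t,X_0(t),u_0(t))
\]
has $L^1$ norm $O(\varepsilon)$. Replacing $a$ by $a'$ changes $u$ on a set of measure at most $\varepsilon\sum_j|a_j-a_j'|$. So existence, continuous dependence and the bound $O(\varepsilon)$ follow from the Cauchy--Lipschitz theorem and Gronwall's lemma.

The difference $Z:=X^\pm-X_0$ satisfies $\underline{d}Z=AZ+\Delta+r$, where
\[
r(t):=F(t,X^\pm(t),u(t))-F(t,X_0(t),u(t))-A(t)Z(t).
\]
Variation of constants on $[0,\tau]$ and on $[\tau,T]$ gives
\[
X^-(\tau)-X^+(\tau)=\int_0^T{\mathcal R}(\tau,t)(\Delta(t)+r(t))dt-\varepsilon{\mathcal R}(\tau,T)(0,c).
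\]
Since $w(\cdot,\zeta_j)$ is right continuous, the term in $\Delta$ is $\varepsilon\sum_ja_jw(t_j,\zeta_j)+o(\varepsilon)$. The quotient $r/\varepsilon$ is uniformly bounded. If $t\notin\{t_1,\dots,t_N\}$, then $u(t)=u_0(t)$ for small $\varepsilon$, so $r(t)/\varepsilon\to0$ uniformly on $Q$ by Fr\'echet differentiability at $X_0(t)$. We conclude by dominated convergence along arbitrary sequences $\varepsilon_k\to0$ and $(a_k,c_k)\in Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thA}}
In ${\mathcal Z}:=(\R^l\times E)\times\R^m\times\R^q$, let ${\mathcal K}$ be the convex cone of the vectors
\begin{equation}\label{cone}
\Big(\sum_{j=1}^Na_jw(t_j,\zeta_j)-{\mathcal R}(\tau,T)(0,c)+(Dg^0c-b^0,0),\ \ Dg\,c-b,\ \ Dh\,c\Big).
\end{equation}
Here $N$ is arbitrary, $a_j\ge0$, $t_j\in]0,T[\setminus\{\tau\}$, $\zeta_j\in U$, $c\in\R_+(C-x_0(T))$, $b^0\in\R^l_+$ and $b\in\R^m_+$. The theorem follows from the next two lemmas.

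\begin{lemma}
If ${\mathcal K}$ is not dense in ${\mathcal Z}$, then $(x_0,u_0)$ has multipliers.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, some nonzero $((\theta,\pi),\lambda,\mu)\in{\mathcal Z}^*$ is nonpositive on ${\mathcal K}$. Varying $b^0$ and $b$ gives $\theta\ge0$ and $\lambda\ge0$. We can write $(\theta,\pi)\circ{\mathcal R}(\tau,t)=(\theta,p(t))$, and then $p$ belongs to $PC^1([0,T],E^*)$ and satisfies (AE).

Define $\nu$ by (TC). Varying $c$ gives the last part of (Si). If $(\theta,\lambda,\mu,\nu)$ were zero, then $p(T)=0$ and so $\pi=0$, which is excluded. This proves (NN). Condition (S$\ell$) holds because $g(x_0(T))=0$.

The inequalities $(\theta,\pi)\cdot w(t,\zeta)\le0$ give (MP) for $t\notin\{0,\tau,T\}$, and one-sided continuity extends it to these three times. Finally, let $t$ be a discontinuity point of $u_0$. Apply (MP) at $t$ with the value $u_0(t-)$, and at times $s\uparrow t$ with the value $u_0(t)$. The two inequalities obtained are opposite, which gives (CH).
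\end{proof}

\begin{lemma}
If ${\mathcal K}$ is dense in ${\mathcal Z}$, then $(x_0,u_0)$ is not weakly Pareto optimal.
\end{lemma}

\begin{proof}
\emph{Step 1: a finite family of variations.}
Fix $\eta\in]0,1/4]$ with $4K\|P\|\eta\le\rho$. In the finite-dimensional space $V:=\ker P\times\R^q$, choose a simplex $\Sigma$ which contains the closed unit ball. For $d=(d',d'')\in V$ put
\[
z(d):=((2\cdot{\bf 1},d'),\,2\cdot{\bf 1},\,d'')\in{\mathcal Z},
\]
where ${\bf 1}=(1,\dots,1)$. Put also $\hat k:=(w(\tau,\hat\zeta),0,0)$. By density, for each vertex $d$ of $\Sigma$ there is $k(d)\in{\mathcal K}$ such that
\begin{equation}\label{approx}
\|k(d)+\hat k-z(d)\|<\eta .
\end{equation}
Gather in one list all the pairs $(t_j,\zeta_j)$ which occur in these vectors. After moving the $t_j$ slightly to the right, we may assume that they are distinct. Extend the parameters $a$, $c$, $b^0$, $b$ of \eqref{cone} affinely from the vertices to $\Sigma$. Then \eqref{approx} holds on all of $\Sigma$.

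For small $\varepsilon$, the point $\xi_T(d):=x_0(T)+\varepsilon c(d)$ belongs to $C\cap\Omega$ for every $d\in\Sigma$, because $C$ is convex. Let $u$ and $X^\pm$ be given by Lemma \ref{needle} for $(a(d),c(d))$.

\emph{Step 2: the junction.}
For $v\in Y$ with $\|v\|\le\rho$, let $X^v=(\sigma^v,x^v)$ be the solution on $[\tau,\tau+\varepsilon]$ with constant control $\hat\zeta+v$ and $X^v(\tau)=X^-(\tau)$. For small $\varepsilon$, independent of $d$ and $v$, it exists and $x^v$ stays within $O(\varepsilon)$ of $x_0(\tau)$. By \eqref{box},
\[
X^v(\tau+\varepsilon)=X^-(\tau)+\varepsilon F(\tau,X_0(\tau),\hat\zeta)+\varepsilon e(d,v),\qquad\|e(d,v)\|\le1/2 .
\]
Moreover, $e(d,0)\to0$ uniformly in $d$ as $\varepsilon\to0$. Since $u=u_0$ on $[\tau,\tau+\varepsilon]$ and $u_0$ is right continuous, we also have, uniformly in $d$,
\[
X^+(\tau+\varepsilon)=X^+(\tau)+\varepsilon F(\tau,X_0(\tau),u_0(\tau))+o(\varepsilon).
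\]
Define $\Psi(d,v)\in{\mathcal Z}$ by
\begin{multline*}
\Psi(d,v):=\frac1\varepsilon\Big((X^v-X^+)(\tau+\varepsilon)+\big(g^0(\xi_T)-g^0(x_0(T)),0\big),\ g(\xi_T),\ h(\xi_T)\Big)\\
-\big((b^0,0),\,b,\,0\big).
\end{multline*}
Lemma \ref{needle} and (At) give $\Psi(d,v)=k(d)+\hat k+(e(d,v),0,0)+o(1)$ uniformly. Hence, for small $\varepsilon$,
\begin{equation}\label{psi}
\|\Psi(d,0)-z(d)\|\le2\eta,\qquad\|\Psi(d,v)-z(d)\|\le1 .
\end{equation}

Let $D(d,v)$ be the component of $\Psi(d,v)$ in $E$. It is continuous in $(d,v)$. Gronwall's lemma gives $\|x^v-x^{v'}\|_\infty\le\varepsilon Le^{\varepsilon L}\|v-v'\|$. We integrate the state equation over $[\tau,\tau+\varepsilon]$ and use \eqref{box} with the mean value inequality. For small $\varepsilon$ we obtain
\begin{equation}\label{graves}
\begin{aligned}
\|PD(d,v)-PD(d,v')-\hat B(v-v')\|&\le\Big(\frac1{4K}+\varepsilon\|P\|L^2e^{\varepsilon L}\Big)\|v-v'\|\\
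&\le\frac{\|v-v'\|}{2K}.
\end{aligned}
\end{equation}
We now fix $\varepsilon$ so small that all the above holds and that $h\circ\xi_T$ is continuous on $\Sigma$.

\emph{Step 3: the infinite-dimensional part of the gap.}
Set $v_0(d):=0$ and $v_{n+1}(d):=v_n(d)-\Gamma(PD(d,v_n(d)))$. Since $Pd'=0$, \eqref{psi} gives $\|PD(d,0)\|\le2\eta\|P\|$. By \eqref{graves} and induction, $\|v_n(d)\|\le\rho$ and
\[
\|PD(d,v_n(d))\|\le2^{1-n}\eta\|P\|,\qquad\|v_{n+1}(d)-v_n(d)\|\le2^{1-n}K\eta\|P\| .
\]
So the continuous maps $v_n$ converge uniformly on $\Sigma$. Their limit $v$ is continuous and satisfies $\|v(d)\|\le\rho$ and $D(d,v(d))\in\ker P$.

\emph{Step 4: the finite-dimensional part of the gap.}
By \eqref{psi}, the continuous map
\[
d\mapsto d-\big(D(d,v(d)),\ \varepsilon^{-1}h(\xi_T(d))\big)
\]
sends $\Sigma$ into the unit ball of $V$, hence into $\Sigma$. By Brouwer's theorem there is $d$ such that $D(d,v(d))=0$ and $h(\xi_T(d))=0$.

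For this $d$, the components in $E$ of $X^-$ on $[0,\tau]$, of $X^{v(d)}$ on $[\tau,\tau+\varepsilon]$ and of $X^+$ on $[\tau+\varepsilon,T]$ form one trajectory $\tilde x$ from $\xi_0$ to $\xi_T(d)\in C$. Its control $\tilde u$ belongs to $NPC^0([0,T],U)$.

By \eqref{psi}, the coordinates of $\Psi(d,v(d))$ in $\R^l$ and in $\R^m$ are all at least $1$. In particular $g(\xi_T(d))\ge0$, so $(\tilde x,\tilde u)$ is admissible. Write $\sigma^+$ for the component of $X^+$ in $\R^l$. Since $\sigma^+(T)=\int_0^Tf^0(t,x_0(t),u_0(t))dt$, we get for every $i$
\[
J_i(\tilde x,\tilde u)-J_i(x_0,u_0)=(\sigma_i^{v(d)}-\sigma_i^+)(\tau+\varepsilon)+g_i^0(\xi_T(d))-g_i^0(x_0(T))\ge\varepsilon .\qedhere
\]
\end{proof}

\section{Proof of the results on the state space}
\subsection{Two lemmas for the counterexample}
In the first lemma, sequences are indexed by $k\ge1$, and $\ell^1$ is viewed as a subset of $c_0$.

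\begin{lemma}\label{fpf}
There are bounded Lipschitz maps $G_1,G_2:(c_0,\|\cdot\|_\infty)\to(\ell^1,\|\cdot\|_1)$ of class $C^\infty$ such that $G_2(G_1(z))\ne z$ for all $z\in c_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a retraction onto a fan.}
For $s\ge1$ put $\gamma(s):=((1-|s-k|)_+)_{k\ge1}$. Then $\|\gamma(s)\|_1=1$, $\sum_kk\gamma_k(s)=s$, and
\begin{equation}\label{gamma}
\min(1,|s-s'|)\le\|\gamma(s)-\gamma(s')\|_1\le2\min(1,|s-s'|).
\end{equation}
The set ${\mathcal F}:=\{r\gamma(s):0\le r\le6,\ s\ge1\}$ consists of the nonnegative sequences of sum at most $6$ which are supported by two consecutive indices.

For $z\in c_0$, consider the sequence with terms
\[
\Big(z_k-\sup_{|j-k|\ge2}(z_j)_+\Big)_+ .
\]
Two terms whose indices differ by at least $2$ cannot both be positive, and each term is a $2$-Lipschitz function of $z$. So we obtain an $8$-Lipschitz map from $c_0$ to $\ell^1$. Compose it with the radial retraction onto the ball of radius $6$ of $\ell^1$. This gives a $16$-Lipschitz map ${\mathfrak r}:c_0\to{\mathcal F}$ which is the identity on ${\mathcal F}$.

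\emph{Step 2: a Lipschitz self-map of the fan.}
For $z=r\gamma(s)\in{\mathcal F}$, set
\[
\varrho(r):=3\min(1,(r-1)_+),\qquad \delta(r):=\min(1,(r-2)_+)-\tfrac12,
\]
\[
\kappa(z):=3\big(1-2(r-z_1)\big)_+,\qquad
{\mathfrak g}(z):=\kappa(z)\gamma(1)+\varrho(r)\,\gamma\big(\max(1,s+\delta(r))\big).
\]
The function $\kappa$ is Lipschitz for $\|\cdot\|_1$. The second term of ${\mathfrak g}$ has norm at most $3(r-1)_+$. It is Lipschitz on $\{r\ge1\}$ by \eqref{gamma}, since $z\mapsto z/r$ is Lipschitz there. Hence ${\mathfrak g}$ is well defined and Lipschitz on ${\mathcal F}$.

Suppose that $\kappa(z)>0$ and $\varrho(r)>0$. Then $r>1$ and $r-z_1<1/2$, so $z_1>0$ and $r(s-1)=r-z_1$. Therefore $s<3/2$, and ${\mathfrak g}(z)$ is supported by $\{1,2\}$. In all other cases ${\mathfrak g}(z)$ has at most one nonzero term. Since $\|{\mathfrak g}(z)\|_1=\kappa(z)+\varrho(r)\le6$, we have ${\mathfrak g}({\mathcal F})\subset{\mathcal F}$.

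\emph{Step 3: ${\mathfrak g}$ has no approximate fixed points.}
Suppose that ${\mathfrak g}(z)=z$. Then $r=\kappa(z)+\varrho(r)$, and $r>0$ because ${\mathfrak g}(0)=3\gamma(1)$.

If $r\le2$, then $\delta(r)=-1/2$. Comparing the barycenters $\sum_kkz_k/r$ of both sides gives $s\le\max(1,s-1/2)$. So $s=1$ and $\kappa(z)=3>r$, which is impossible.

If $r>2$, then $\varrho(r)=3$, so $r\ge3$ and $\delta(r)=1/2$. When $\kappa(z)=0$, the barycenters give $s=s+1/2$. When $\kappa(z)>0$, we have $s<3/2$, so the second coordinate of ${\mathfrak g}(z)$ is $3(s-1/2)\ge3/2$, whereas $z_2\le r-z_1<1/2$. Both cases are impossible.

Thus ${\mathfrak g}$ has no fixed point. For $s\ge2$ we have $\kappa(z)=3(1-2r)_+$, and
\[
\|{\mathfrak g}(z)-z\|_1=
\begin{cases}
3(1-2r)_++r&\text{if }r\le1,\\
\|\varrho(r)\gamma(s+\delta(r))-r\gamma(s)\|_1&\text{if }r>1.
\end{cases}
\]
This quantity is $1$-periodic in $s\geq2$. So its infimum over ${\mathcal F}$ is attained on the compact set $\{r\gamma(s):r\le6,\ s\le3\}$, and it is a number $c>0$.

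Put $G_1^0:={\mathfrak g}\circ{\mathfrak r}$ and $G_2^0:={\mathfrak r}$. Then $G_2^0\circ G_1^0=G_1^0$. Applying ${\mathfrak r}$ to $G_1^0(z)$ and to $z$, we find for all $z\in c_0$
\begin{equation}\label{displ}
\|G_2^0(G_1^0(z))-z\|_\infty\ge\frac1{16}\|{\mathfrak g}({\mathfrak r}(z))-{\mathfrak r}(z)\|_1\ge\frac c{16}.
\end{equation}

\emph{Step 4: smoothing.}
Let $L$ be a Lipschitz constant of $G_1^0$ and $G_2^0$, and let $\epsilon>0$. Put $\vartheta(y):=\operatorname{sign}(y)(|y|-2\epsilon)_+$. Let $(y_k)$ be independent random variables with a common $C^\infty$ density supported in $[-\epsilon,\epsilon]$, and set
\[
G_i(z):={\mathbb E}\,G_i^0\big((\vartheta(z_k+y_k))_{k\ge1}\big).
\]
Each point of $c_0$ has a neighborhood on which $|z_k|<\epsilon$ for all $k$ larger than some $n$. There $\vartheta(z_k+y_k)=0$ for $k>n$. So, on this neighborhood, $G_i$ is a function of $(z_1,\dots,z_n)$ given by a convolution with a smooth compactly supported kernel. Hence $G_i$ is well defined and of class $C^\infty$.

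The map $G_i$ is bounded and $L$-Lipschitz, and $\|G_i-G_i^0\|_1\le3L\epsilon$ everywhere. Thus $G_2\circ G_1$ is within $3L(1+L)\epsilon$ of $G_2^0\circ G_1^0$. For small $\epsilon$ we conclude by \eqref{displ}.
\end{proof}

The second lemma is a standard consequence of the Josefson--Nissenzweig theorem.

\begin{lemma}\label{bio}
If $Z$ is an infinite-dimensional Banach space, there are bounded sequences $(z_n)$ in $Z$ and $(\varphi_n)$ in $Z^*$ such that $\varphi_n(z_k)=\delta_{nk}$ and $(\varphi_n)$ is weak$^*$ null.
\end{lemma}

\begin{proof}
Let $(\phi_j)$ be a weak$^*$ null sequence of unit vectors. Suppose that $z_k$ and $\varphi_k$ are constructed for $k<n$, and let $\Pi:=\sum_{k<n}\varphi_k(\cdot)z_k$. Then $\|\phi_j\circ\Pi\|\to0$ as $j\to\infty$.

The norm of $\phi_j$ on $\ker\Pi$ is its distance to $\operatorname{span}\{\varphi_k:k<n\}$. This distance exceeds $1/3$ for large $j$. Otherwise, along a subsequence, $\|\phi_j-\psi_j\|\le1/3$ with $\psi_j$ converging in norm to some $\psi$. Weak$^*$ convergence would give $\|\psi\|\le1/3$, and then $1\le2/3$.

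So we can choose $j_n>j_{n-1}$ such that $\varphi_n:=\phi_{j_n}\circ(I-\Pi)$ is within $1/n$ of $\phi_{j_n}$, together with $z_n\in\ker\Pi$ such that $\varphi_n(z_n)=1$ and $\|z_n\|\le3$.
\end{proof}

\subsection{Proof of Theorem \ref{thB}}
\emph{Step 1: coordinates.}
Choose $e_0\in M_1\cap M_2$ and $\omega\in E^*$ with $\omega(e_0)=1$. Apply Lemma \ref{bio} to $E/M_2$. The quotient map sends $M_1$ onto $E/M_2$, so the vectors obtained have bounded liftings in $M_1$. By subtracting multiples of $e_0$, we take these liftings in $M_1\cap\ker\omega$.

Renumber this system by the pairs $(n,k)$ with $n\ge0$ and $k\ge1$. We get vectors $e_{n,k}\in M_1\cap\ker\omega$ and biorthogonal functionals $\varphi_{n,k}\in M_2^\perp$. Define
\[
Q_n:E\to c_0,\quad Q_n\xi:=(\varphi_{n,k}(\xi))_k,\qquad I_n:\ell^1\to M_1\cap\ker\omega,\quad I_nz:=\sum_kz_ke_{n,k}.
\]
These operators are uniformly bounded, and
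\begin{equation}\label{QI}
Q_n|_{M_2}=0,\qquad Q_nI_{n'}z=\delta_{nn'}z,\qquad\lim_{n\to\infty}\|Q_ny\|_\infty=0\quad(y\in E).
\end{equation}
Exchanging $M_1$ and $M_2$ gives operators $Q_n':E\to c_0$, which vanish on $M_1$, and $I_n':\ell^1\to M_2\cap\ker\omega$, with the analogous properties.

\emph{Step 2: two shears.}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[1/2,1]$ and supported in $[1/4,2]$. Put $\chi_n(r):=\chi(2^n|r|)$ for $n\ge1$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ for $|r|\ge1/2$ and to $0$ for $|r|\le1/4$.

For every $r\ne0$ there is $n$ with $\chi_n(r)=1$. The supports of the $\chi_n$ form a locally finite family in $\R\setminus\{0\}$. The set ${\mathcal N}(r):=\{n:r\in\operatorname{supp}\chi_n\}$ has at most five elements, and they satisfy $2^{-n}\le4|r|$. Also $\|\chi_n'\|_\infty=O(2^n)$.

With $\varepsilon_n:=2^{-n^2}$ and the maps of Lemma \ref{fpf}, we set
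\begin{align*}
a(\xi)&:=\sum_{n\ge0}\chi_n(\omega(\xi))\,\varepsilon_n\,I_n'G_1(Q_n\xi/\varepsilon_n)\in M_2\cap\ker\omega,\\
b(\xi)&:=-\sum_{n\ge0}\chi_n(\omega(\xi))\,\varepsilon_n\,I_nG_2(Q_n'\xi/\varepsilon_n)\in M_1\cap\ker\omega .
\end{align*}
Below, $c$ denotes various constants. Since $\varepsilon_n\le2\cdot4^{-n}$, we have $\|a(\xi)\|\le c\,\omega(\xi)^2$. So $a$ is Fr\'echet differentiable, with zero differential, at every point of $\ker\omega$. Outside $\ker\omega$ it is of class $C^\infty$, and
\[
\|D_Fa(\xi)y\|\le c\sum_{n\in{\mathcal N}(\omega(\xi))}\big(2^n\varepsilon_n\|y\|+\|Q_ny\|_\infty\big).
\]
Hence $D_Fa$ is bounded. When $\omega(\xi)\to0$, the indices in this sum tend to infinity, so $D_Fa(\xi)y\to0$ for each $y$ by \eqref{QI}. It follows that $(\xi,y)\mapsto D_Fa(\xi)y$ is continuous on $E\times E$. The same statements hold for $b$.

\emph{Step 3: the problem.}
Let $T:=4$. For $1\le j\le4$, let $\psi_j\ge0$ be a smooth function with support in $]j-1,j[$ and integral $1$. For $\zeta=(\zeta_1,\zeta_2)\in M_1\times M_2$ and $1\le i\le l$, put
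\begin{align*}
f(t,\xi,\zeta)&:=\psi_1(t)\zeta_1+\psi_2(t)a(\xi)+\psi_3(t)b(\xi)+\psi_4(t)\zeta_2,\\
f_i^0(t,\xi,\zeta)&:=\psi_2(t)\omega(\xi)-\|\zeta\|^2 .
\end{align*}
The process $(0,0)$ is admissible and $D_{F,2}f(t,0,\zeta)=0$. Step 2 gives (i) and the light assumptions, and (Au) is clear. We have $B(t)\zeta=\psi_1(t)\zeta_1+\psi_4(t)\zeta_2$, and $\Lambda$ sends the constant function $\zeta$ to $\zeta_1+\zeta_2$. This proves (iii).

\emph{Step 4: optimality.}
Let $(x,u)$ be admissible, and put $\xi:=x(1)\in M_1$. The field $a$ takes its values in $M_2\cap\ker\omega$ and is invariant under the translations of this subspace. The same holds for $b$ and $M_1\cap\ker\omega$. Hence $\omega(x(t))=\omega(\xi)$ on $[1,3]$, and
\[
x(2)=\xi+a(\xi),\qquad x(3)=x(2)+b(x(2)).
\]
Moreover $x(3)\in M_2$, because $x(4)=0$.

Suppose that $\omega(\xi)\ne0$. Choose $n$ with $\chi_n(\omega(\xi))=1$ and put $z:=Q_n\xi/\varepsilon_n$. By \eqref{QI} and its analogue for $Q_n'$ and $I_n'$, we have $Q_nx(2)=\varepsilon_nz$ and $Q_n'x(2)=\varepsilon_nG_1(z)$. Therefore
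\[
0=Q_nx(3)=\varepsilon_n\big(z-G_2(G_1(z))\big),
\]
which contradicts Lemma \ref{fpf}. So $\omega(\xi)=0$, and $J_i(x,u)=-\int_0^4\|u(t)\|^2dt$ for every $i$. This proves (ii).

\emph{Step 5: there are no multipliers.}
Suppose that $(\theta,\nu,p)$ are multipliers, and put $\Theta:=\sum_i\theta_i$. Equation (AE) reads $\underline{d}p(t)=-\Theta\psi_2(t)\omega$. So $p$ is constant on $[0,1]$ and on $[2,4]$, and
\[
p(0)=p(4)+\Theta\omega .
\]
At a time where $\psi_1(t)>0$, (MP) gives $\psi_1(t)\,p(0)\cdot\zeta_1\le\Theta\|\zeta_1\|^2$ for all $\zeta_1\in M_1$. Hence $p(0)$ vanishes on $M_1$. In the same way $p(4)$ vanishes on $M_2$.

Evaluating the displayed identity at $e_0$ gives $\Theta=0$, so $\theta=0$ by (Si). Then $p(0)=p(4)$ vanishes on $M_1+M_2=E$, and $\nu=0$ by (TC). This contradicts (NN), and (iv) is proved. \qed

\subsection{Proof of Theorem \ref{thC}}
The following lemma is essentially due to Weis \cite{W}. We include a proof, which uses the perturbation argument of Lebow and Schechter \cite{LeS}.

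\begin{lemma}\label{weis}
Let $E$ be quotient indecomposable, and let $L_j:Y_j\to E$, $1\le j\le N$, be bounded operators defined on Banach spaces. If $\sum_j\operatorname{Im}L_j$ has finite codimension, then so does one of the spaces $\operatorname{Im}L_j$.
\end{lemma}

\begin{proof}
Let $L:Y'\to E$ be a bounded operator on a Banach space whose range has infinite codimension, and let $\epsilon>0$. We first find $L'$ such that $\|L-L'\|\le\epsilon$ and $\overline{\operatorname{Im}L'}$ has infinite codimension.

For each finite-dimensional subspace $V\subset E$, the operator $Y'\to E/V$ induced by $L$ is not onto, so its adjoint is not bounded below. Thus $\|\varphi\circ L\|$ can be made arbitrarily small with $\varphi$ a unit vector of $V^\perp$.

Suppose that a biorthogonal system $(e_k,\varphi_k)_{k<n}$ has been constructed, and let $\Pi:=\sum_{k<n}\varphi_k(\cdot)e_k$. Choose a unit functional $\varphi_n$ which vanishes at $e_1,\dots,e_{n-1}$ and satisfies
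\[
\|\varphi_n\circ L\|\le2^{-n-1}\epsilon/\|I-\Pi\| .
\]
Choose $y$ with $\|y\|\le2$ and $\varphi_n(y)=1$, and put $e_n:=(I-\Pi)y$. This extends the system. The operator $L':=L-\sum_{n\ge1}\varphi_n(L\,\cdot)e_n$ is within $\epsilon$ of $L$, and $\varphi_n\circ L'=0$ for all $n$, as required.

By induction it is enough to prove the lemma for $N=2$. There is a finite-dimensional subspace $V$ such that $(y_1,y_2,e)\mapsto L_1y_1+L_2y_2+e$ maps $Y_1\times Y_2\times V$ onto $E$. If both ranges have infinite codimension, replace $L_1$, $L_2$ by operators $L_1'$, $L_2'$ as above, with $\epsilon$ so small that this map remains onto. Then
\[
E=\overline{\operatorname{Im}L_1'}+\big(\overline{\operatorname{Im}L_2'}+V\big)
\]
is the sum of two closed subspaces of infinite codimension, a contradiction.
\end{proof}

\emph{(a) implies (b).}
By (Au), the map $t\mapsto R(T,t)B(t)$ is piecewise continuous. So it is a uniform limit of step functions whose values have the form $R(T,t_j)B(t_j)$. By (Fc), there is a finite-dimensional subspace $V$ such that $(v,s,e)\mapsto\Lambda v+s+e$ maps $L^1(0,T;Y)\times S\times V$ onto $E$. This remains true when the kernel of $\Lambda$ is replaced by a sufficiently close step function. Hence there are $t_1,\dots,t_N$ such that
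\[
S+\sum_{j=1}^N\operatorname{Im}\big(R(T,t_j)B(t_j)\big)
\]
has finite codimension. By Lemma \ref{weis}, one of the terms of this sum has finite codimension.

Suppose that it is the range of $R(T,t_j)B(t_j)$. Since $R(T,t_j)$ is invertible, (Fi) holds with $(\hat t,\hat\zeta)=(t_j,u_0(t_j))$, and Theorem \ref{thA} gives the multipliers.

Suppose that it is $S$. Let $\varphi_1,\dots,\varphi_r$ be a basis of $S^\perp$; we have $r\ge1$ because $C\neq E$. The constraint $x(T)\in C$ amounts to the $r$ equalities $\varphi_k(x(T)-x_0(T))=0$. We apply Theorem 4.9 of \cite{HY}, after adding the inactive constraint $1\ge0$ if $m=0$. If $\mu_1',\dots,\mu_r'$ are the multipliers of the new equalities, we take $\nu:=\sum_k\mu_k'\varphi_k$. Condition (NN) is preserved because the $\varphi_k$ are linearly independent.

\emph{(b) implies (c).}
Assertion (c) is a particular case of (b).

\emph{(c) implies (a).}
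Suppose that $E=M_1+M_2$ with $M_1$, $M_2$ closed and of infinite codimension. Then $M_1\ne\{0\}$. By adding to $M_2$ a line contained in $M_1$, we may assume that $M_1\cap M_2\ne\{0\}$. The problem given by Theorem \ref{thB} then contradicts (c). \qed

\begin{thebibliography}{99}
\bibitem{BB} M. Bachir and J. Blot, Infinite dimensional multipliers and Pontryagin principles for discrete-time problems, Pure Appl. Funct. Anal. 2, no. 3, 2017.
\bibitem{BG} R. G. Bartle and L. M. Graves, Mappings between function spaces, Trans. Amer. Math. Soc. 72, 1952, pp. 400--413.
\bibitem{BY} J. Blot and H. Yilmaz, A generalization of Michel's result on the Pontryagin maximum principle, J. Optim. Theory Appl. 183, 2019, pp. 792--812.
\bibitem{BY1} J. Blot and H. Yilmaz, Pontryagin principle and envelope theorem, arXiv:2206.13313, 2022.
\bibitem{Fa} H. O. Fattorini, Infinite Dimensional Optimization and Control Theory, Cambridge University Press, 1999.
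\bibitem{GM} W. T. Gowers and B. Maurey, The unconditional basic sequence problem, J. Amer. Math. Soc. 6, 1993, pp. 851--874.
\bibitem{Gr} L. M. Graves, Some mapping theorems, Duke Math. J. 17, 1950, pp. 111--114.
\bibitem{HJ} P. H\'ajek and M. Johanis, Smooth approximations, J. Funct. Anal. 259, 2010, pp. 561--582.
\bibitem{Ha} H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12, 1974, pp. 229--236.
\bibitem{HY} N. Hayek and H. Yilmaz, Infinite-dimensional multiobjective optimal control in continuous time, arXiv:2207.00358, 2022.
\bibitem{J} B. Josefson, Weak sequential convergence in the dual of a Banach space does not imply norm convergence, Ark. Mat. 13, 1975, pp. 79--89.
\bibitem{KRT} M. I. Krastanov, N. K. Ribarska and Ts. Y. Tsachev, A Pontryagin maximum principle for infinite-dimensional problems, SIAM J. Control Optim. 49, 2011, pp. 2155--2182.
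\bibitem{LeS} A. Lebow and M. Schechter, Semigroups of operators and measures of noncompactness, J. Funct. Anal. 7, 1971, pp. 1--26.
\bibitem{LY} X. Li and J. Yong, Optimal Control Theory for Infinite Dimensional Systems, Birkh\"auser, Boston, 1995.
\bibitem{LS} P. K. Lin and Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, Proc. Amer. Math. Soc. 93, 1985, pp. 633--639.
\bibitem{LLZZ} X. Liu, Q. L\"u, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.
\bibitem{LLZ} X. Liu, Q. L\"u and X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334, 2018.
\bibitem{Ni} A. Nissenzweig, $w^*$ sequential convergence, Israel J. Math. 22, 1975, pp. 266--272.
\bibitem{W} L. Weis, Perturbation classes of semi-Fredholm operators, Math. Z. 178, 1981, pp. 429--442.
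\end{thebibliography}
\end{document}
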